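# A Resolution Limit Sets the Minimax Risk of Semantic Entropy Under a Semirandom Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax theory of semantic entropy has relied on a calibrated pairwise judge and a fixed number of meanings. We remove both requirements. A nominal judge independently accepts pairs of answers with equal meanings with probability $p$, and other pairs with probability $q=p-\Delta$. The actual judge may correct any set of its errors, adversarially. For known $p,q$ bounded away from $0$ and $1$, $n\ge2$ answers and at most $K$ meanings, $K\ge3$, the minimax squared risk is within constant factors of
$$
\frac14\min\Big\{\log^2K,\ \ \psi\Big(\frac{4q(1-q)K\log K}{n\Delta^2}\Big)^2+\frac{\log^2K}{n}\Big\},
$$
where $\psi(x)=x/e$ for $x\le e$ and $\psi(x)=\log x$ for $x\ge e$. No relation between $n$, $K$ and $\Delta$ is assumed. As $K\to\infty$ and $\Delta\to0$, the ratio of the risk to this expression tends to one, uniformly in $n$. For fixed $K$ the rate is $\min\{1,(n\Delta^2)^{-2}\}+1/n$, and an unknown meaning-dependent sensitivity already forces it. The optimal estimator uses exhaustive search. A semidefinite program attains the rate for fixed $K$, and in general the same order with $K^2$ in place of $K\log K$.

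## 1 Introduction

To compute semantic entropy, one samples $n$ answers from a language model, asks a judge which pairs mean the same thing, and estimates the entropy of the distribution of meanings (Kuhn et al., 2023; Farquhar et al., 2024). Yu and Liu (2026a) found that improving the judge can make this harder. In their model, two answers with meaning $c$ are accepted with probability $q+\Delta w_c$, and other pairs with probability $q$. For almost every known profile with all $w_c\ge1$, consistent estimation needs a stronger signal than it does for $w\equiv1$.

This raises the question of how much harm a better judge can do. The question matters because a user may be able to bound a judge's error rates, but will rarely know its sensitivity to each meaning of a new prompt. The estimator of Yu and Liu inverts moments that depend on those sensitivities. Their analysis also requires a fixed number of meanings, conditionally independent verdicts and a common false-acceptance rate.

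We assume only that the judge dominates a nominal judge with acceptance probabilities $p=q+\Delta$ and $q$, both bounded away from $0$ and $1$. For at most $K$ meanings, put
$$
s_*:=\frac{4q(1-q)\log K}{\Delta^2},\qquad \rho:=\frac{Ks_*}{n},\qquad \psi(x):=\begin{cases}x/e,&0\le x\le e,\\ \log x,&x\ge e,\end{cases}
$$
$$
\Psi:=\frac14\min\Big\{\log^2K,\ \psi(\rho)^2+\frac{\log^2K}{n}\Big\}.\tag{1}
$$
The minimax squared risk is of order $\Psi$ for all $n\ge2$, $K\ge3$ and $\Delta$. It equals $(1+o(1))\Psi$ when $K\to\infty$ and $\Delta\to0$ (Theorem 1). Table 1 compares this with the known channels.

**Table 1.** Minimax squared risk for $K\ge3$, with $N_v:=n^v\Delta^{2v-2}$ and nominal acceptance probabilities bounded away from $0$ and $1$. The first two rates are established on windows $n\Delta^2\le n^{-\kappa}$. The last column refers to fixed $K$ and $\Delta=n^{-\beta}$.

| judge | $K$ | order of the risk | consistent iff |
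|---|---|---|---|
| known, homogeneous (Yu and Liu, 2026b) | fixed | $\min\{1,N_K^{-1/(K-1)}\}$ | $\beta<\frac{K}{2K-2}$ |
| known generic profile (Yu and Liu, 2026a) | fixed | $\min\{1,N_{2K-1}^{-1/(2K-1)}\}$ | $\beta<\frac{2K-1}{4K-4}$ |
| unknown profile (Theorem 2) | fixed | $\min\{1,(n\Delta^2)^{-2}\}+1/n$ | $\beta<\frac12$ |
| semirandom (Theorem 1) | arbitrary | $\Psi$ | $\beta<\frac12$ |

### 1.1 Why the Risk Takes This Form

For a weak judge and many meanings, $s_*$ acts as a resolution limit. Meanings with more than $s_*$ answers can be accounted for, whatever the judge does. Meanings with fewer answers can be hidden among one another. The factor $\log K$ is the cost of searching for one meaning among $K$ of comparable size. No factor $\log n$ arises, because answers with frequent meanings do not help to hide rare ones.

What can be estimated is therefore the entropy with each probability inside the logarithm raised to at least $s_*/n$. Suppose the hidden meanings have total mass $\omega$. Their number lies between $\omega n/s_*$ and $K$, which leaves the entropy undetermined within an interval of length $\omega\log(\rho/\omega)$. The maximum of this length over $\omega\le1$ is $\psi(\rho)$, and reporting the midpoint costs $\psi(\rho)^2/4$. The term $\log^2K/(4n)$ is the largest sampling variance, and the constant estimate $\frac12\log K$ gives the cap.

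### 1.2 Contributions

1. We determine the minimax rate under a semirandom judge for all $n\ge2$, $K\ge3$ and $\Delta$, and the sharp constant for weak judges with many meanings (Theorem 1).
2. We settle the minimax rate for the unknown-profile problem left open by Yu and Liu (2026a). For fixed $K$, it is as hard as the full semirandom problem, up to constants (Theorem 2).
3. We give an estimator that reaches the resolution limit for arbitrary class sizes (Proposition 1). We also show that the total error of a standard semidefinite relaxation is bounded independently of $n$ (Proposition 2).
4. We construct nearly uniform distributions of meanings whose verdict graphs are close in total variation to an Erdős–Rényi graph. For weak judges the construction works up to the resolution limit (Proposition 3).

### 1.3 Organization

Section 2 defines the model and Section 3 states the theorems. Sections 4 and 5 derive the upper and lower bounds from intermediate results, whose remaining proofs are in Appendices A–F. Section 6 reviews related work, and Section 7 lists the limitations.

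## 2 Setup

### 2.1 Model

The meanings $Z_1,\dots,Z_n$ are i.i.d. from a distribution $\theta$ on $[K]$, where $n\ge2$, $K\ge3$, and zero probabilities are allowed. We estimate $H(\theta)=\sum_c\theta_c\log(1/\theta_c)$. Fix $q_0\in(0,1/2)$, let
$$
q_0\le q<p\le1-q_0,
$$
and put $\Delta:=p-q$ and $\gamma:=\Delta^2/(q(1-q))$.

Given $Z$, the *nominal verdicts* $A^0_{ij}$, $i<j$, are independent. They are $\mathrm{Bern}(p)$ if $Z_i=Z_j$ and $\mathrm{Bern}(q)$ otherwise. An *admissible judge* is any randomized rule that maps $(Z,A^0)$ to binary verdicts $A$ with
$$
A_{ij}\ge A^0_{ij}\ \text{ if }Z_i=Z_j,\qquad A_{ij}\le A^0_{ij}\ \text{ if }Z_i\ne Z_j.\tag{2}
$$
This is the semirandom model of Blum and Spencer (1995) and Feige and Kilian (2001). We extend $A$ and $A^0$ symmetrically.

By coupling through uniform variables, conditionally independent verdicts are admissible whenever their probabilities are at least $p$ for equal meanings and at most $q$ otherwise. These probabilities may depend on the meanings, on the wording of the answers, or on shared latent variables.

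An estimator sees $A$ and knows $(p,q,K)$. The minimax risk is
$$
R^*:=\inf_{\widehat H}\ \sup_{\theta}\ \sup_{\text{admissible judges}}\mathbb E\big(\widehat H-H(\theta)\big)^2 .
$$

We write $V_c:=\{i:Z_i=c\}$, $m_c:=|V_c|$ and $\widehat\theta_c:=m_c/n$. The $L^k$ norm of a random variable is $\|\cdot\|_k$, the binary entropy is $h_2$, and $G(m,r)$ is the Erdős–Rényi law. Constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $q_0$, unless stated otherwise.

### 2.2 Truncated Entropy

For $\tau>0$ let
$$
H_\tau(\theta):=\sum_c\theta_c\log\frac1{\theta_c\vee\tau},\qquad G_\tau(\theta):=H(\theta)-H_\tau(\theta)=\sum_c\theta_c\log_+\frac{\tau}{\theta_c}.
$$
The function $\psi$ is increasing and concave with $\psi(0)=0$. Hence $\psi(ax)\le a\psi(x)$ for $a\ge1$. Also $\psi(x)\asymp\log(1+x)$ and $\min\{1,x\}\le e\psi(x)$.

**Lemma 1 (Entropy Below the Resolution).** *If $x_1,\dots,x_K\ge0$ and $\sum_cx_c\le1$, then $\sum_cx_c\log_+(\tau/x_c)\le\psi(K\tau)$. In particular, $0\le G_\tau(\theta)\le\psi(K\tau)$.*

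*Proof.* Let $\omega\le1$ be the sum of those $x_c$ that are below $\tau$. By Jensen's inequality, the left side is at most $\omega\log(K\tau/\omega)$. This is largest at $\omega=\min\{1,K\tau/e\}$. ∎

## 3 Main Results

**Theorem 1 (Minimax Risk).** *In the model of Section 2.1, with $\Psi$ as in (1):*

*(i) There are $c,C>0$ depending only on $q_0$ such that $c\Psi\le R^*\le C\Psi$ for all $n\ge2$, $K\ge3$ and $q_0\le q<p\le1-q_0$.*

*(ii) For every $\varepsilon>0$ there are $K_0$ and $\Delta_0>0$, depending only on $(\varepsilon,q_0)$, such that*
$$
(1-\varepsilon)\Psi\le R^*\le(1+\varepsilon)\Psi
$$
*for all $n\ge2$ whenever $K\ge K_0$ and $\Delta\le\Delta_0$.*

**Corollary 1 (Number of Answers).** *Along any sequence of such models with $q_0$ fixed, $R^*\to0$ if and only if $n\Delta^2/(K\log K)\to\infty$. For fixed $\varepsilon\in(0,1/2]$, as $K\to\infty$ and $\Delta\to0$, the least $n$ with $R^*\le\varepsilon^2$ is*
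$$
(1+o(1))\,\frac{2q(1-q)}{e}\cdot\frac{K\log K}{\varepsilon\Delta^2}.
$$

*Proof.* We have $\log^2K/n\lesssim\rho\log K/K$. So $\Psi\to0$ exactly when $\rho\to0$. The same bound shows that the variance term vanishes when $\rho$ is bounded and $K\to\infty$. It remains to solve $\psi(\rho)=2\varepsilon$. ∎

### 3.1 Unknown Sensitivities

Let $R^*_W$ be the minimax risk over all $\theta$ and all unknown profiles $w\in[1,W]^K$ in the model of Yu and Liu (2026a). There the verdicts are conditionally independent with probabilities $q+\Delta w_{Z_i}\mathbf 1\{Z_i=Z_j\}$.

**Theorem 2 (Unknown Profile).** *Fix $K\ge3$ and $W>1$. For all $n\ge2$ and $q_0\le q<q+\Delta\le1-q_0$ with $q+W\Delta\le1$,*
$$
R^*_W\asymp R^*\asymp\min\{1,(n\Delta^2)^{-2}\}+\frac1n,
$$
*with constants depending only on $(K,W,q_0)$.*

For $\Delta=n^{-\beta}$, the rate is parametric for $\beta\le1/4$, equals $n^{4\beta-2}$ for $1/4\le\beta\le1/2$, and is constant beyond.

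Yu and Liu suggest the cycle moments $\sum_c(w_c\theta_c)^v$ as a way to handle an unknown profile. These cannot give a uniform guarantee. The two models in our proof have different entropies, but the same tree moments and the same cycle moments of every order.

### 3.2 Polynomial Time

**Theorem 3 (Semidefinite Estimator).** *In the model of Section 2.1, the polynomial-time estimator $\widetilde H$ of Section 4.2 satisfies, for every $\theta$ and every admissible judge,*
$$
\mathbb E(\widetilde H-H(\theta))^2\lesssim\min\Big\{\log^2K,\ \log^2\Big(1+\frac{K^2}{n\Delta^2}\Big)+\frac{\log^2K}n\Big\}.
$$
*For fixed $K$ it is therefore rate optimal in Theorems 1 and 2.*

## 4 The Upper Bound

### 4.1 The Least Entropy Compatible With the Verdicts

The estimator rewards large groups of answers and penalizes groups that have a sparse cut.

**Algorithm 1 (Penalized Minimum Entropy).** The input is $A$, $(p,q,K)$ and $\varepsilon\in(0,1/2]$.

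1. Set $t:=p-\varepsilon\Delta$, $D:=\mathrm{KL}(\mathrm{Bern}(t)\,\|\,\mathrm{Bern}(q))$ and $\mu:=\log\frac{t(1-q)}{q(1-t)}$. Set
$$
L:=\max\{\log K,1/\varepsilon\},\qquad B:=\varepsilon L,\qquad s:=\Big\lceil\frac{2(1+\varepsilon)L}{(1-\varepsilon)D}\Big\rceil,\qquad\tau:=\frac sn .
$$
2. For $S\subseteq[n]$, define the deficit
$$
\operatorname{def}(S):=\max_{T\subseteq S}\sum_{i\in T,\ j\in S\setminus T}(t-A_{ij})\ \ge0 .
$$
3. A *packing* is a family of at most $K$ disjoint subsets of $[n]$, each of size at least $s$. The family may be empty. Compute
$$
\widehat F:=\max_{\text{packings }\mathcal S}\ \sum_{S\in\mathcal S}\Big(|S|\log\frac{|S|}s-\frac{2\mu}B\operatorname{def}(S)\Big).
$$
4. Put $\widehat H_\tau:=\log(1/\tau)-\widehat F/n$ and return $\widehat H:=\widehat H_\tau+\frac12\psi(K\tau)$.

The next two results bound the error caused by the judge and the error caused by sampling.

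**Proposition 1 (The Truncated Entropy Is Estimable).** *There is $C_\varepsilon$ depending only on $(\varepsilon,q_0)$ such that, for every admissible judge and conditionally on any $Z$,*
$$
\|\widehat H_\tau-H_\tau(\widehat\theta)\|_2\le\frac{C_\varepsilon}{\log K}\big(\psi(K\tau)+n^{-1/2}\big).
$$

*Proof idea* (Appendix B). Correcting errors can only lower the deficit of a true class. For any other group we use only cuts that keep each meaning on one side, and corrections can only make those cuts sparser. The problem thus reduces to a sum over packings under the nominal judge. We bound it with a code in which a misplaced answer pays $\log K$ for its choice of group.

**Lemma 2 (Sampling Error).** *Let $s\ge1$ be real, $\tau=s/n$ and $\bar\psi:=\psi(K\tau)$. With an absolute constant $C$,*
$$
\Big\|H_\tau(\widehat\theta)+\frac{\bar\psi}2-H(\theta)\Big\|_2\le\frac12\Big(\bar\psi^2+\frac{\log^2K}n\Big)^{1/2}+C\bar\psi\Big(s^{-1/4}+\frac{\log K}s\Big)+\frac C{\sqrt n}.
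$$

The proof is in Appendix C.

*Proof of the upper bounds in Theorem 1.* The constant estimate $\frac12\log K$ has risk at most $\frac14\log^2K$. For the other term of the minimum, add the bounds of Proposition 1 and Lemma 2.

For (i), take $\varepsilon=1/2$. Then $D\asymp\Delta^2$, so $s\asymp s_*\gtrsim\log K$ and $\psi(K\tau)\lesssim\psi(\rho)$.

For (ii), fix $\varepsilon$ and take any sequence with $K\to\infty$ and $\Delta\to0$. Then $D\sim(1-\varepsilon)^2\gamma/2$, so $s/s_*\to(1+\varepsilon)/(1-\varepsilon)^3$ and $\log K/s\to0$. Every error term is negligible against the first term of Lemma 2. Since $\psi(K\tau)\le(s/s_*)\psi(\rho)$ eventually,
$$
\limsup R^*/\Psi\le(1+\varepsilon)^2/(1-\varepsilon)^6 .
$$
Let $\varepsilon\to0$. ∎

### 4.2 A Semidefinite Relaxation

Let $\widehat X$ be a feasible point whose value is within $1$ of the optimum of
$$
\max\sum_{i\ne j}\Big(A_{ij}-\frac{p+q}2\Big)X_{ij}\quad\text{subject to}\quad X\succeq0,\ \ X_{ii}=1,\ \ X_{ij}\ge0 .
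$$
Put $s:=K/\Delta^2$ and $\tau:=s/n$. Let $\widetilde H$ be the projection onto $[0,\log K]$ of
$$
\widetilde H_\tau:=\frac1n\sum_i\log\frac{n}{s\vee\sum_j\widehat X_{ij}} .
$$
Write $X^*_{ij}:=\mathbf 1\{Z_i=Z_j\}$, and let $|\cdot|_1$ denote the entrywise $\ell_1$ norm.

**Proposition 2 (Error Independent of $n$).** *For every admissible judge and conditionally on any $Z$, $\big\||\widehat X-X^*|_1\big\|_2\le CK^3/\Delta^4$, where $C$ is absolute.*

The proof is in Appendix D.

*Proof of Theorem 3.* Let $U:=|\widehat X-X^*|_1/(Ks^2)$, so that $\|U\|_2\le C$. We have $|\log(x\vee s)-\log(y\vee s)|\le\log(1+|x-y|/s)$. Applying this to each row sum and using Jensen's inequality gives
$$
|\widetilde H_\tau-H_\tau(\widehat\theta)|\le\log(1+UK\tau)\le(1+U)\log(1+K\tau).
$$
Now apply Lemma 2, noting that $s\ge K$ and $K\tau=K^2/(n\Delta^2)$. The projection does not increase the error and caps it at $\log K$. ∎

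## 5 The Lower Bound

Both constructions use a rank-one perturbation of an Erdős–Rényi graph. Let $x_1,\dots,x_m$ be i.i.d. and centered, with values in $[-1,1]$. Let $P$ be the law of the graph whose edges are, given $x$, independent with probabilities $r+ax_ix_j\in[0,1]$. Put
$$
Q:=G(m,r),\qquad g:=\frac{a^2}{r(1-r)}.
$$
Let $\mathcal L_x$ be the likelihood ratio with respect to $Q$ given $x$. For an independent copy $x'$ and $y_i:=x_ix_i'$,
$$
\mathbb E_Q\,\mathcal L_x\mathcal L_{x'}=\prod_{i<j}(1+gy_iy_j).\tag{3}
$$

### 5.1 Two Rare Meanings

**Lemma 3 (A Bounded Perturbation).** $\mathrm{TV}(P,Q)\le\sqrt{2gm}$.

*Proof.* We may assume $gm\le1/2$. The sum $\sum_iy_i$ is sub-Gaussian with variance proxy $m$. By (3),
$$
1+\chi^2(P\|Q)\le\mathbb E\,e^{g(\sum_iy_i)^2/2}\le(1-gm)^{-1/2}\le1+gm .
$$
Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

*Proof of Theorem 2.* Every profile in $[1,W]^K$ is admissible, so $R_W^*\le R^*$. The upper bound now follows from Section 4.

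For the lower bound we make $w_c\theta_c$ equal on two rare meanings, following the choice $\theta\propto1/w$ of Yu and Liu (2026a). Put $u:=W/(1+W)$. For $\alpha\in\{1/2,\,1/(1+W)\}$, use three meanings with
$$
\theta=(\omega\alpha,\ \omega(1-\alpha),\ 1-\omega),\qquad w=\Big(\frac u\alpha,\ \frac u{1-\alpha},\ 1\Big)\in[1,W]^3 .
$$
The moments $\sum_c\theta_c(w_c\theta_c)^{v-1}$ and $\sum_c(w_c\theta_c)^v$ do not depend on $\alpha$.

Reveal which answers have the third meaning. Only the graph on the other answers then depends on $\alpha$. For $c,c'\in\{1,2\}$,
$$
w_c\mathbf 1\{c=c'\}=u(1+\phi_c\phi_{c'}),\qquad\phi:=\Big(\sqrt{\tfrac{1-\alpha}\alpha},\ -\sqrt{\tfrac\alpha{1-\alpha}}\Big).
$$
The variable $\phi$ is centered under $(\alpha,1-\alpha)$, and $\phi_c^2\le W$. So Lemma 3 applies to both values of $\alpha$, with the same $r=q+u\Delta$ and $a=uW\Delta$.

Averaging over the number of rare answers, the two laws are within total variation $2\sqrt{2gn\omega}$. This is at most $1/2$ for $\omega=\min\{1,c/(n\Delta^2)\}$ with a small $c=c(W,q_0)$. The entropies differ by $\omega(\log2-h_2(1/(1+W)))$, so the two-point bound (A.3) gives the first term of the rate.

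For the term $1/n$, reveal all meanings and compare two-meaning distributions with first coordinates $1/4$ and $1/4+1/(8\sqrt n)$. Their $n$-fold products have Kullback–Leibler divergence at most $1/12$, and their entropies differ by at least $c/\sqrt n$. ∎

### 5.2 Hiding Many Meanings

The sharp constant requires the total variation to tend to zero; contiguity is not enough. We insert the meanings one at a time, so inserting a meaning of relative frequency $\pi$ must cost much less than $\pi$.

**Lemma 4 (Inserting One Meaning).** *Let $x_i+\pi\sim\mathrm{Bern}(\pi)$, $\ell:=\log(1/\pi)$, $r\in[q_0/2,1-q_0/2]$ and $0<a\le1-r$. Then $\mathrm{TV}(P,Q)\le\pi^{5/4}$ in each of the following cases.*

*(a) $gm\pi\le c_0\ell$ and $\pi\le\pi_0$, where $c_0,\pi_0>0$ depend only on $q_0$.*

*(b) $gm\pi\le4(1-\varepsilon)\ell$, $g\le g_0$ and $\pi\le\pi_1$, where $\varepsilon\in(0,1/2]$ and $g_0,\pi_1>0$ depend only on $(\varepsilon,q_0)$.*

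**Proposition 3 (Hidden Meanings).** *There is $\kappa_0=\kappa_0(q_0)\in(0,4)$ with the following property. Suppose that either (a) $\kappa=\kappa_0$, or (b) $\kappa\in(0,4)$ and $\Delta\le\Delta_0(\kappa,q_0)$. Then there is $r\in(0,1)$, not depending on $k$, such that for every large $k$ there are a distribution $\vartheta^{(k)}$ and an admissible judge satisfying:*

1. *$\vartheta^{(k)}$ has at most $k(1+11/\log k)$ meanings, and $H(\vartheta^{(k)})=\log k+o(1)$.*
2. *For every $N\le\kappa k\log k/\gamma$, the verdict graph of $N$ answers drawn from $\vartheta^{(k)}$ is within total variation $o(1)$ of $G(N,r)$.*

*The threshold for $k$ and the $o(1)$ terms, as $k\to\infty$, depend only on $(\kappa,q_0)$.*

These are proved in Appendices E and F.

*Proof of the lower bounds in Theorem 1.* Consider a sequence with $K\to\infty$ along which Proposition 3 applies with a fixed $\kappa$. Fix $\kappa'\in(0,\kappa)$, put
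$$
\varrho:=\frac{\kappa'\rho}4=\frac{\kappa'K\log K}{n\gamma},
$$
and let $\Psi'$ be (1) with $\varrho$ in place of $\rho$. We claim that
$$
\liminf R^*/\Psi'\ge1.\tag{4}
$$
Concavity of $\psi$ gives $\Psi'\ge(\kappa'/4)^2\Psi$. So (4) yields (ii) on letting $\kappa',\kappa\uparrow4$. It also yields (i): if $R^*/\Psi\to0$ along some sequence, then along a subsequence either $K\to\infty$, contradicting (4) with $\kappa=\kappa_0$, or $K$ is constant, contradicting Theorem 2 with $W=1+q_0$.

To prove (4), we may assume that $\varrho$ converges in $[0,\infty]$.

*Two hypotheses.* Put $\omega:=\min\{1,\varrho/e\}$, $k_1:=\lfloor K(1-13/\log K)\rfloor$ and $N\sim\mathrm{Bin}(n,\omega)$. We choose $k_0\le k_1$, tending to infinity, so that
$$
\mathbb P(N\le\kappa k_0\log k_0/\gamma)\to1,\qquad\omega\big(H(\vartheta^{(k_1)})-H(\vartheta^{(k_0)})\big)\sim\min\{\psi(\varrho),\log K\}.\tag{5}
$$

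- If $\varrho$ is bounded, take $k_0:=\lceil K/(e\vee\varrho)\rceil$. Then $n\omega\sim\kappa'k_0\log k_0/\gamma\to\infty$ and $\omega\log(e\vee\varrho)=\psi(\varrho)$, which gives (5).
- If $\varrho\to\infty$, put $z:=\min\{\varrho,K\}$ and $k_0:=\lceil K(\log z)^2/z\rceil$. Eventually $\log k_0\ge1+\log(K/z)\ge\log K/\log z$. Hence $k_0\log k_0\ge K\log K/\varrho=n\gamma/\kappa'$. Also $\omega=1$ and $\log(k_1/k_0)\sim\log z$, which gives (5).

*The prior.* Let $\xi_u$ put mass $1-u$ on one meaning and spread mass $u$ uniformly over $k_2:=\lfloor K/\log K\rfloor$ others. Draw $\sigma\in\{0,1\}$ uniformly. Independently, draw $u$ from a squared-cosine density on $[\frac12-\eta,\frac12+\eta]$, with $\eta<1/2$ fixed.

Let $\theta$ be the mixture, on disjoint supports, of $\vartheta^{(k_\sigma)}$ with weight $\omega$ and $\xi_u$ with weight $1-\omega$. It has at most $K$ meanings when $K$ is large. Call the answers from the first component *rare*. Use the judge of Proposition 3 on pairs of rare answers and the nominal judge on all other pairs. The entropy is
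$$
H(\theta)=h_2(\omega)+\omega H(\vartheta^{(k_\sigma)})+(1-\omega)\big(h_2(u)+u\log k_2\big).
$$

*The Bayes risk.* Reveal which answers are rare, and reveal the meanings of the others. The likelihood then factors into a function of $\sigma$ and a function of $u$. So $\sigma$ and $u$ are independent under the posterior, and the Bayes risk is the sum of the Bayes risks of the last two terms of $H(\theta)$.

By (5) and Proposition 3, the observations that depend on $\sigma$ have laws within total variation $o(1)$. By (A.3), the first Bayes risk is at least $(\frac14-o(1))\min\{\psi(\varrho),\log K\}^2$.

If $\lim\varrho>0$, this is already $(1-o(1))\Psi'$. Indeed, $\log^2K/n\to0$ when $n\ge\log^3K$, and $\psi(\varrho)\ge(1-o(1))\log K$ when $n<\log^3K$.

If $\varrho\to0$, then $\omega\to0$ and $n\to\infty$. The Fisher information about $u$ is at most $n/(u(1-u))$. By (A.4), the second Bayes risk is at least $(\frac14-\eta^2-o(1))\log^2K/n$. Adding the two bounds and letting $\eta\to0$ proves (4). ∎

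## 6 Related Work

### 6.1 Semantic Entropy From Noisy Judges

Yu and Liu (2026a,b) treat known diagonal channels with fixed $K$. For three meanings, Liu et al. (2026a) treat classes of known pair-dependent channels. Liu et al. (2026b) allow an unknown additive answer-level effect with conditional mean zero. All four papers use calibrated moments of small trees, and match upper and lower rates when $n\Delta^2$ is polynomially small. Under (2) these moments are no longer calibrated.

When the meanings are observed, polynomial approximation gives the large-alphabet rate (Jiao et al., 2015; Wu and Yang, 2016). Minimizing a functional over the models compatible with the data, which Algorithm 1 does in penalized form, is an idea of Donoho (1988).

### 6.2 Semirandom Clustering

Moitra et al. (2016) showed that monotone changes can raise the recovery threshold for two sparse communities. Semidefinite relaxations for semirandom correlation clustering were analyzed by Mathieu and Schudy (2010) and Del Pia et al. (2022); their general additive error bounds grow with $n$. Zurek and Chen (2023) recover large clusters in the presence of small ones, against an adversary that may not alter the small clusters internally.

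The projection step in Appendix D is standard in such analyses; see Fei and Chen (2019). We add weights that depend on the class sizes, and these remove the dependence on $n$.

### 6.3 Detection Thresholds

The constant $4$ in $s_*$ agrees with the thresholds of Banks et al. (2018) for sparse principal components and for equal blocks in Gaussian noise. They have no adversary, and they let $n\to\infty$ before the number of blocks.

Truncating the second moment on subsets of a planted set is due to Arias-Castro and Verzelen (2014), and Banks et al. use a related conditioning. The comparison of the low-overlap part of a second moment with its low-degree part appears in Bandeira et al. (2022). Lemma 4 combines these ideas into a bound small enough to be summed over all meanings.

## 7 Conclusion

Under a semirandom judge with nominal rates bounded away from $0$ and $1$, semantic entropy on $K\ge3$ meanings is uniformly consistently estimable exactly when $n\Delta^2/(K\log K)\to\infty$. For weak judges and many meanings, (1) is the asymptotically exact risk. The consistency below $n\Delta^2\asymp1$ found in earlier work depends on calibration: any fixed uncertainty about the sensitivities removes it.

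### 7.1 Limitations

The estimators need $(p,q,K)$. Condition (2) requires domination of independent verdicts, which is stronger than a bound on average error rates. The sharp constant is proved only for $K\to\infty$ and $\Delta\to0$, with no useful rate of convergence. We do not treat $K=2$ or nominal probabilities that approach $0$ or $1$. Algorithm 1 is not efficient.

### 7.2 Outlook

Theorems 1 and 3 leave a gap between $K\log K$ and $K^2$, which resembles the conjectured computational gap in community detection. We prove no computational lower bound.

# Appendix

## A General Tools

If $\mathbb Ee^Y\le e^b$ with $b\ge0$, then $\mathbb P(Y>b+x)\le e^{-x}$. Hence
$$
\|(Y-b)_+\|_2\le\sqrt2,\qquad\|Y_+\|_2\le b+\sqrt2.\tag{A.1}
$$

For $0\le k\le K$, treating $n\le K^3$ and $n>K^3$ separately gives
$$
k\log(1+K^2n)\le6k\log K+C\sqrt n.\tag{A.2}
$$

Take two equally likely hypotheses with laws $P_0,P_1$, whose targets differ by $\delta$. The Bayes squared risk is
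$$
\frac{\delta^2}2\sum_x\frac{P_0(x)P_1(x)}{P_0(x)+P_1(x)}\ \ge\ \frac{\delta^2}4\big(1-\mathrm{TV}(P_0,P_1)\big).\tag{A.3}
$$

We also use the van Trees inequality (Gill and Levit, 1995). Let a smooth model on a finite set have Fisher information $I(u)$. Let the prior have a smooth density that vanishes at the ends of its interval and has finite Fisher information $I_0$. Then, for smooth $f$ and every estimator $\widehat f$,
$$
\mathbb E(\widehat f-f(u))^2\ge\frac{(\mathbb Ef'(u))^2}{\mathbb EI(u)+I_0}.\tag{A.4}
$$

## B Proof of Proposition 1

Condition on $Z$. Put $F^*:=\sum_cm_c\log_+(m_c/s)$, so that $H_\tau(\widehat\theta)=\log(1/\tau)-F^*/n$. We bound $F^*-\widehat F$ and $\widehat F-F^*$ in turn. The parameters satisfy
$$
B\ge1,\qquad\frac{(1-\varepsilon)Ds}2\ge L+B,\qquad\mu\lesssim\Delta,\qquad s\gtrsim\frac{\log K}{\Delta^2}.\tag{B.1}
$$

### B.1 True Classes Have Small Deficits

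Let $\operatorname{def}^0$ be the deficit computed from $A^0$. By (2), $\operatorname{def}(V_c)\le\operatorname{def}^0(V_c)$. The classes of size at least $s$ form a packing, so
$$
F^*-\widehat F\le\frac{2\mu}B\sum_c\operatorname{def}^0(V_c).
$$
For a pair inside a class, Hoeffding's lemma gives $\mathbb Ee^{4\varepsilon\Delta(t-A^0_{ij})}\le e^{-2\varepsilon^2\Delta^2}$. A cut of $V_c$ whose smaller side has $j$ answers contains at least $jm_c/2$ pairs. Therefore
$$
\mathbb Ee^{4\varepsilon\Delta\operatorname{def}^0(V_c)}\le\sum_j\binom{m_c}je^{-\varepsilon^2\Delta^2jm_c}\le\exp\big(m_ce^{-\varepsilon^2\Delta^2m_c}\big).
$$
The classes are independent, and these exponents sum to at most
$$
\min\{n,K/(\varepsilon\Delta)^2\}\le C_\varepsilon\min\{n,Ks\}\le C_\varepsilon' n\psi(K\tau).
$$
By (A.1) and (B.1), $\|(F^*-\widehat F)_+\|_2\le C_\varepsilon(n\psi(K\tau)+1)/L$.

### B.2 Removing the Adversary

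For a packing $\mathcal S$, let $M(\mathcal S)$ be the set of pairs that lie in one block and have different meanings. Color the meanings independently with two equally likely colors, and cut every block by color. Each pair of $M(\mathcal S)$ is cut with probability $1/2$, and no other pair inside a block is cut. Together with (2), this gives
$$
\sum_{S\in\mathcal S}\operatorname{def}(S)\ge\frac12\sum_{M(\mathcal S)}(t-A_{ij})\ge\frac12\sum_{M(\mathcal S)}(t-A^0_{ij}).
$$
For a pair with different meanings, $\mathbb Ee^{\mu(A^0_{ij}-t)}=e^{-D}$. Bounding the maximum over packings by a sum, we obtain
$$
\mathbb Ee^{B(\widehat F-F^*)}\le\sum_{\mathcal S}\exp\Big(\sum_{i=1}^nf_i(\mathcal S)\Big).\tag{B.2}
$$
Here, for $i\in V_c$,
$$
f_i:=\begin{cases}B\log\dfrac{|S|}{m_c\vee s}-\dfrac D2\big(|S|-|S\cap V_c|\big),&i\in S\in\mathcal S,\\[2mm] B\log\dfrac s{m_c\vee s},&i\text{ is in no block.}\end{cases}
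$$

### B.3 Counting Packings

Number the blocks of each packing as $S_1,S_2,\dots$ by their least elements. There are at most $K':=\min\{K,n/s\}$ blocks. Call $(c,k)$ *heavy* if $x_{ck}:=|S_k\cap V_c|\ge\varepsilon|S_k|$.

The *type* of a packing is the list of triples $(c,k,x_{ck})$ with $(c,k)$ heavy. A type has at most $K'/\varepsilon$ triples, so there are at most $(1+K^2n)^{K'/\varepsilon}$ types. The type determines
$$
r_c:=m_c-\sum_{k:\,(c,k)\text{ heavy}}x_{ck}.
$$

Fix a type. Give an answer of $V_c$ the following weights for its possible destinations:

- $x_{ck}/m_c$ for a block $k$ with $(c,k)$ heavy;
- $r_c/(2Km_c)$ for each other block;
- $r_c/(2m_c)$ for no block.

These weights sum to at most one. Let $Q_i(\mathcal S)$ be the weight of the destination of answer $i$. A packing is determined by its destinations, so the sum of $\prod_iQ_i(\mathcal S)$ over packings of this type is at most one. Their contribution to (B.2) is thus at most $\max_{\mathcal S}\exp\sum_i(f_i-\log Q_i)$.

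We bound each summand. For $i\in V_c\cap S_k$, write $b:=|S_k|\ge s$ and $x:=x_{ck}$.

*The pair $(c,k)$ is heavy.* Since $B\ge1$ and $m_c\ge x\ge\varepsilon s$,
$$
f_i-\log Q_i\le B\log\frac bx-\frac D2(b-x)\le(b-x)\Big(\frac B{\varepsilon s}-\frac D2\Big)\le0 .
$$
The last step uses $B/\varepsilon=L\le Ds/2$.

*The answer is in no block.* Since $B\log\frac s{m_c\vee s}\le\log\frac s{m_c}$, we get $f_i-\log Q_i\le\log(2s/r_c)$.

*The pair $(c,k)$ is not heavy.* Now $b-x>(1-\varepsilon)b$. The same inequality, together with $\log(b/s)\le b/s$ and (B.1), gives
$$
f_i-\log Q_i\le\log\frac{2s}{r_c}+\log K+\frac bs\Big(B-\frac{(1-\varepsilon)Ds}2\Big)\le\log\frac{2s}{r_c}.
$$

Exactly $r_c$ answers of $V_c$ fall under the last two cases. By Lemma 1,
$$
\sum_i(f_i-\log Q_i)\le\sum_cr_c\log\frac{2s}{r_c}\le n\psi(2K\tau)\le2n\psi(K\tau).
$$
Sum over the types, and use (A.2) with $K'\log K\lesssim K's=\min\{Ks,n\}$. This gives
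$$
\log\mathbb Ee^{B(\widehat F-F^*)}\le2n\psi(K\tau)+\frac{K'}\varepsilon\log(1+K^2n)\le C_\varepsilon\big(n\psi(K\tau)+\sqrt n\big).
$$
Apply (A.1), divide by $nB\ge\varepsilon n\log K$, and combine with Section B.1. ∎

## C Proof of Lemma 2

By Lemma 1, the constant $b:=\bar\psi/2-G_\tau(\theta)$ satisfies $|b|\le\bar\psi/2$. The error to be bounded is $b+H_\tau(\widehat\theta)-H_\tau(\theta)$.

### C.1 The Case $K\tau\le1$

Here $K\tau=e\bar\psi$. Put $Y_i:=\log(1/\theta_{Z_i})$ and $\bar Y:=\frac1n\sum_iY_i-H(\theta)$. The error equals
$$
(b+\bar Y)-\mathrm{KL}(\widehat\theta\|\theta)-\big(G_\tau(\widehat\theta)-G_\tau(\theta)\big).
$$

*First term.* The variable $Y_1\wedge\log K$ lies in $[0,\log K]$, and $\mathbb Ee^{Y_1}\le K$. By (A.1), the standard deviation of $Y_1$ is at most $\frac12\log K+\sqrt2$. Since $\bar Y$ is centered,
$$
\|b+\bar Y\|_2\le\tfrac12(\bar\psi^2+\log^2K/n)^{1/2}+\sqrt{2/n}.
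$$

*Second term.* There are at most $(n+1)^K$ values of $\widehat\theta$, and each has probability at most $e^{-n\mathrm{KL}(\widehat\theta\|\theta)}$. By (A.1) and (A.2),
$$
\|\mathrm{KL}(\widehat\theta\|\theta)\|_2\le C\Big(\frac{K\log K}n+n^{-1/2}\Big)=C\Big(\frac{e\bar\psi\log K}s+n^{-1/2}\Big).
$$

*Third term.* Write $G_\tau(\theta)=\tau\sum_c\varphi(\theta_c/\tau)$ with $\varphi(x):=x\log_+(1/x)\in[0,1]$. Since $\int_0^\infty\varphi'^2=1$, we have $|\varphi(x)-\varphi(y)|^2\le|x-y|$.

If $\theta_c\le2\tau$, the mean square of $\varphi(\widehat\theta_c/\tau)-\varphi(\theta_c/\tau)$ is at most $\mathbb E|\widehat\theta_c-\theta_c|/\tau\le\sqrt{2/s}$. If $\theta_c>2\tau$, it is at most $\mathbb P(\widehat\theta_c<\theta_c/2)\le2/s$, by Chebyshev's inequality. So the third term has norm at most $CK\tau s^{-1/4}$.

### C.2 The Case $K\tau>1$

Here $\bar\psi\ge1/e$, so it suffices to show $\|H_\tau(\widehat\theta)-H_\tau(\theta)\|_2\le C/\sqrt s$. If $n<s$, the difference is zero, so assume $n\ge s$. Write $H_\tau=\log(1/\tau)-\Phi$, where $\Phi(\theta):=\sum_c\theta_c\log_+(\theta_c/\tau)$ is convex.

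Jensen's inequality gives $\mathbb E\Phi(\widehat\theta)\ge\Phi(\theta)$. For the other direction, let $M_c\sim1+\mathrm{Bin}(n-1,\theta_c)$. Size biasing gives
$$
\mathbb E\Phi(\widehat\theta)=\sum_c\theta_c\,\mathbb E\log_+\frac{M_c}s\le\Phi(\theta)+\sum_c\theta_c\frac{\mathbb E(M_c-n\theta_c)_+}{n\theta_c\vee s}\le\Phi(\theta)+\frac2{\sqrt s},
$$
because $\mathbb E(M_c-n\theta_c)_+\le1+\sqrt{n\theta_c}$.

Changing one $Z_i$ changes $\Phi(\widehat\theta)$ by at most $(1+\log(n/s))/n$. By the Efron–Stein inequality, its variance is at most $(1+\log(n/s))^2/n\le C/s$. ∎

## D Proof of Proposition 2

Condition on $Z$ and discard empty classes. Let $E:=\widehat X-X^*$ and $N:=A^0-\mathbb E[A^0\mid Z]$, both with zero diagonal. The entries of $E$ are nonpositive inside classes and nonnegative across classes. Near-optimality of $\widehat X$ and (2) therefore give
$$
\frac\Delta2|E|_1\le1+\langle N,E\rangle.\tag{D.1}
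$$

Write $\widehat X_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$. Let $\bar v_c$ be their mean over $V_c$, and put $u_i:=v_i-\bar v_{Z_i}$. Let $N_i^c:=\sum_{j\in V_c}N_{ij}$ and $N^{cc'}:=\sum_{i\in V_c}N_i^{c'}$. Let $\bar E^{cc'}$ be the mean of $E$ over $V_c\times V_{c'}$. Then
$$
\langle N,E\rangle=\sum_{i,j}N_{ij}\langle u_i,u_j\rangle+2\sum_{i,c}N_i^c\langle u_i,\bar v_c\rangle+\sum_{c,c'}N^{cc'}\bar E^{cc'}=:T_1+T_2+T_3.
$$
Since $\sum_{i\in V_c}|u_i|^2=m_c(1-|\bar v_c|^2)$, we have
$$
\sum_im_{Z_i}|u_i|^2\le|E|_1,\qquad\sum_i(m_{Z_i}\vee z)|u_i|^2\le|E|_1+Kz^2\quad(z>0).\tag{D.2}
$$

*The term $T_1$.* Let $\Lambda_z$ be the diagonal matrix with entries $(m_{Z_i}\vee z)^{-1/2}$. Then $\|\Lambda_z\|_{\rm op}^2\le1/z$ and $\|\Lambda_z\|_{\rm F}^2\le K$.

For a matrix $G$ of i.i.d. standard Gaussians, Chevet's inequality states that $\mathbb E\|\Lambda_zG\Lambda_z\|_{\rm op}\le2\|\Lambda_z\|_{\rm op}\|\Lambda_z\|_{\rm F}$. The $L^{10}$ norm of a Gaussian norm is at most an absolute multiple of its mean. By symmetrization and contraction, replacing $G$ by independent centered entries bounded by one increases this $L^{10}$ norm by at most an absolute factor. These facts are in Ledoux and Talagrand (1991, Chapters 3, 4 and 6).

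Applying them to the two triangular halves of $N$ gives
$$
\big\|\,\|\Lambda_zN\Lambda_z\|_{\rm op}\big\|_{10}\le C\sqrt{K/z}.
$$
Recall that $s=K/\Delta^2$. For $z=2^js$, the operator norm exceeds $\Delta/16$ with probability at most $C2^{-5j}$. Let $z_*$ be the first such $z$, $j\ge0$, at which it does not. Then $\mathbb Ez_*^4\le Cs^4$, and (D.2) gives
$$
T_1\le\frac\Delta{16}\big(|E|_1+Kz_*^2\big).
$$

*The term $T_2$.* The quantity $m_c\langle u_i,\bar v_c\rangle$ equals $\sum_{j\in V_c}E_{ij}$ minus the mean of this sum over the class of $i$. Hence $\sum_{i,c}m_c|\langle u_i,\bar v_c\rangle|\le2|E|_1$.

Put $\chi_{ic}:=(|N_i^c|-\Delta m_c/32)_+$. Hoeffding's inequality gives
$$
\mathbb P(\chi_{ic}>x)\le2e^{-2(x+\Delta m_c/32)^2/m_c}\le2e^{-\Delta x/4},
$$
so $\|\chi_{ic}\|_4\le C/\Delta$. By (D.2) and the arithmetic–geometric mean inequality,
$$
T_2\le\frac\Delta8|E|_1+2\sum_i|u_i|\sum_c\chi_{ic}\le\frac{3\Delta}{16}|E|_1+\frac{16}\Delta\sum_i\frac{(\sum_c\chi_{ic})^2}{m_{Z_i}}.
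$$
Since $\sum_i1/m_{Z_i}\le K$, the last term has $L^2$ norm at most $CK^3/\Delta^3$.

*The term $T_3$.* Since $|\bar E^{cc'}|\le1$,
$$
T_3\le\frac\Delta{16}|E|_1+\sum_{c,c'}\Big(|N^{cc'}|-\frac{\Delta m_cm_{c'}}{16}\Big)_+ .
$$
The same use of Hoeffding's inequality bounds the $L^2$ norm of the sum by $CK^2/\Delta$.

The coefficients of $|E|_1$ add up to $5\Delta/16<\Delta/2$. Substituting in (D.1) gives $\||E|_1\|_2\le C(Ks^2+K^3/\Delta^4)$, and $Ks^2=K^3/\Delta^4$. ∎

## E Proof of Lemma 4

Throughout, $\pi$ is small enough in terms of $q_0$, and also of $\varepsilon$ in case (b). We take $c_0\le4$, so $gm\pi\le4\ell$ in both cases. Put
$$
\Gamma:=\frac4{q_0},\quad d:=\Big\lfloor\frac\ell{12\Gamma}\Big\rfloor,\quad R:=e^{36\Gamma},\quad\eta:=\frac1{2\Gamma R^2},\quad y_0:=\frac{\eta\ell}g,\quad\nu:=m\pi^2 .
$$
Then $g\le\Gamma$, $g\nu\le4\pi\ell$ and $R^{-(d+1)}\le\pi^3$. Also $y_0\ge\eta\ell/\Gamma$, which tends to infinity as $\pi\to0$.

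We will choose events $\mathcal G_x$, depending on $x$ and on the graph, that fail with probability $\zeta\le2\pi^3$ under the planted law. Put $\widetilde{\mathcal L}:=\mathbb E_x[\mathcal L_x\mathbf 1_{\mathcal G_x}]$. Since $\mathbb E_Q\widetilde{\mathcal L}=1-\zeta$,
$$
2\,\mathrm{TV}(P,Q)\le\zeta+\big(\mathbb E_Q\widetilde{\mathcal L}^2-1+2\zeta\big)^{1/2}.
$$
It therefore suffices to prove $\mathbb E_Q\widetilde{\mathcal L}^2\le1+C\pi^3\ell^3$.

### E.1 Small Overlaps

With $y_i$ as in (3), let $S:=\sum_iy_i$, $T:=\sum_iy_i^2$, $Y:=|S|\vee T$ and $\Pi(z):=\prod_{i<j}(1+zgy_iy_j)$. We show that
$$
\mathbb E\big[\Pi(1)\mathbf 1\{Y\le y_0\}\big]\le1+C\pi^3\ell^3.\tag{E.1}
$$

We use two estimates. For complex $u$ we have $|1+u|\le e^{\operatorname{Re}u+|u|^2/2}$, so
$$
|\Pi(z)|\le\exp\big(|z|g(S^2+T)/2+|z|^2g^2T^2/4\big).\tag{E.2}
$$
The $y_i$ are independent and centered, with $|y_i|\le1$ and $\mathbb Ey_i^2\le\pi^2$. So for $\lambda\ge0$,
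$$
\log\mathbb Ee^{\lambda T}\le\nu(e^\lambda-1),\qquad\log\mathbb Ee^{\pm\lambda S}\le\nu(e^\lambda-1-\lambda).\tag{E.3}
$$

Let $\Pi_d$ be the sum of the coefficients of $\Pi(z)$ of degree at most $d$. The left side of (E.1) is at most
$$
\mathbb E\Pi_d+\mathbb E\big[|\Pi_d|\mathbf 1\{Y>y_0\}\big]+\mathbb E\big[|\Pi(1)-\Pi_d|\mathbf 1\{Y\le y_0\}\big].
$$

*First term.* Expand over graphs with at most $d$ edges. A graph with a vertex of degree one contributes zero. Any other nonempty graph with $v$ non-isolated vertices and $k$ edges has $3\le v\le k\le d$, and contributes at most $g^k\pi^{2v}$. Hence
$$
\mathbb E\Pi_d-1\le\sum_{v=3}^d\frac{\nu^v}{v!}\sum_{k\ge v}\frac{(gv^2/2)^k}{k!}\le\sum_{v=3}^d\frac{(g\nu v^2/2)^v}{v!^2}e^{gv^2/2}\le\sum_{v=3}^d\big(15\pi\ell e^{\Gamma v/2}\big)^v .
$$
The terms with $v\le5$ are $O(\pi^3\ell^3)$. For $6\le v\le d$ the base is at most $\pi^{1/2}$, so those terms sum to at most $2\pi^3$.

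*Second term.* Put $J:=1+g(S^2+T)$. Cauchy's estimate on $|z|=1/J$ and (E.2) give $|\Pi_d|\le3(d+1)J^d$. If $Y>y_0\ge1$, then
$$
J\le1+2\Gamma Y^2\le e^{2\sqrt{2\Gamma}\,Y},\qquad\text{so}\qquad J^d\le e^{\ell Y/4}.
$$
Also $\nu e^{\ell/2}\le4\pi^{1/2}y_0/\eta\le y_0$, so (E.3) gives $\mathbb Ee^{\ell Y/2}\le3e^{y_0}$. The second term is therefore at most $9(d+1)e^{y_0-\ell y_0/4}\le\pi^3$.

*Third term.* On $\{Y\le y_0\}$ we have $gT\le\eta\ell$. Cauchy's estimate on $|z|=R$ and (E.2) give, once $R\eta\ell\ge2$,
$$
|\Pi(1)-\Pi_d|\le2\pi^3\exp\big(RgS^2/2+R^2\eta\ell gT/2\big).
$$
By Cauchy–Schwarz, it remains to bound two exponential moments.

For $\lambda=R^2\eta\ell g\le\ell/2$, (E.3) gives
$$
\log\mathbb Ee^{\lambda T}\le\nu\lambda e^\lambda\le4R^2\eta\ell^2\pi^{1/2}\le1 .
$$
For $0\le u\le y_0$, take $\lambda=4Rgu\le\ell/2$. Then $\nu\lambda e^\lambda\le16R\ell\pi^{1/2}u\le u$. Chernoff's bound and (E.3) give
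$$
\mathbb P(|S|\ge u)\le2e^{-\lambda u+\nu\lambda^2e^\lambda/2}\le2e^{-2Rgu^2}.
$$
Hence $\mathbb E[e^{RgS^2}\mathbf 1\{|S|\le y_0\}]\le3$. The third term is $O(\pi^3)$, which proves (E.1).

### E.2 Case (a)

Let $V:=\{i:x_i>0\}$, define $V'$ in the same way from $x'$, and put $I:=V\cap V'$. Then
$$
Y\le|I|+\sum_{i\notin I}|y_i|,\qquad\sum_{i\notin I}|y_i|\le\pi(|V|+|V'|)+\nu.\tag{E.4}
$$
Take $\mathcal G_x:=\{|V|\le y_0/4\}$. Since $m\pi\le c_0y_0/\eta$, the binomial tail bound gives, for small $c_0$,
$$
\zeta\le(4ec_0/\eta)^{y_0/4}\le(4ec_0/\eta)^{\eta\ell/(4\Gamma)}\le\pi^3 .
$$
On $\mathcal G_x\cap\mathcal G_{x'}$, (E.4) gives $Y\le y_0$. Now (3) and (E.1) complete this case.

### E.3 Case (b)

Put $\bar s:=4(1-\varepsilon/2)\ell/g$. For $U\subseteq V$, let $\mathcal L_U$ be the factor of $\mathcal L_x$ that comes from pairs inside $U$. Let $\mathcal G_x$ be the event that $|V|\le\bar s$ and
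$$
\log\mathcal L_U\le(1+\varepsilon/4)g|U|^2/4\qquad\text{for all }U\subseteq V\text{ with }|U|\ge y_0/2 .
$$

*The event is likely.* Chernoff's bound gives $\mathbb P(|V|>\bar s)\le e^{-\varepsilon^2\ell/(6g)}\le\pi^3$ for small $g_0$.

Given $x$, under the planted law, $\log\mathcal L_U$ is a sum of $\binom{|U|}2$ independent terms. For small $g_0$, each has range $O(\sqrt g)$ and mean
$$
\mathrm{KL}\big(\mathrm{Bern}(r+a(1-\pi)^2)\,\|\,\mathrm{Bern}(r)\big)\le(1+\varepsilon/8)g/2 .
$$
By Hoeffding's inequality, a given $U$ violates the bound with probability at most $e^{-c\varepsilon^2g|U|^2}\le e^{-c\varepsilon^2\eta^2\ell^2/(4g)}$. There are at most $2^{\bar s}\le e^{4\ell/g}$ subsets of $V$. So $\zeta\le2\pi^3$ for small $\pi$.

*Large overlaps.* By (3) and (E.1), it remains to treat pairs $(x,x')$ with $|V|,|V'|\le\bar s$ and $Y>y_0$. For these, (E.4) gives $\sum_{i\notin I}|y_i|\le3\pi\bar s\le y_0/2$. Hence $k:=|I|$ lies in $[y_0/2,\bar s]$. On $\mathcal G_x$,
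$$
\log\mathcal L_I\le(1+\varepsilon/4)g\bar sk/4\le(1-\varepsilon/4)\ell k .
$$
Moreover,
$$
\mathbb E_Q\frac{\mathcal L_x\mathcal L_{x'}}{\mathcal L_I}=\prod_{\{i,j\}\not\subseteq I}(1+gy_iy_j)\le\exp(g\cdot3\pi\bar s\cdot2k)\le e^k .
$$
Finally, $|I|\sim\mathrm{Bin}(m,\pi^2)$, so $\mathbb P(|I|=k)\le(e\nu/k)^k\le(8e\pi/\eta)^k$. These pairs therefore contribute at most
$$
\sum_{k\ge y_0/2}\big(8e^2\pi^{\varepsilon/4}/\eta\big)^k\le\pi^3
$$
to $\mathbb E_Q\widetilde{\mathcal L}^2$. ∎

## F Proof of Proposition 3

### F.1 The Distribution

Put
$$
h:=\lceil k/\log^2k\rceil,\qquad J:=k+\lceil10h\log k\rceil,\qquad\pi_j:=\frac1{\max\{k-j+1,\,h\}}\quad(1\le j\le J).
$$
At step $j$, each answer that has no meaning yet receives meaning $j$ with probability $\pi_j$. Answers left after step $J$ receive meaning $J+1$ or $J+2$ with equal probability. Let $\vartheta^{(k)}$ be the resulting distribution.

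The first $k-h+1$ meanings have probability $1/k$, and later ones have smaller probability. An answer survives all $J$ steps with probability at most $(1-1/h)^{10h\log k}\le k^{-10}$. For large $k$ we have $J+2\le k(1+11/\log k)$. Thus $\log k\le H(\vartheta^{(k)})\le\log(J+2)$, which proves the first claim.

### F.2 The Judge

In case (a), let $\delta:=q_0/4$. In case (b), choose $\delta\in(0,q_0/4]$ with $(1+2\delta)^3\kappa<4$. Set
$$
r=r_1:=q-\delta\Delta,\qquad a:=(1+2\delta)\Delta,\qquad r_{j+1}:=r_j+a\pi_j^2 .
$$
The verdicts are conditionally independent. A pair whose smaller meaning is $j$ is accepted with the following probability.

| | equal meanings | different meanings |
|---|---|---|
| $j\le J$ | $r_j+a(1-\pi_j)^2$ | $r_j-a\pi_j(1-\pi_j)$ |
| $j>J$ | $r_{J+1}+a$ | $(r_{J+1}-a)_+$ |

We have $\max_j\pi_j\le1/h\to0$ and $\sum_j\pi_j^2\le J/h^2\to0$. So for large $k$, every $r_j$ lies in $[r,q]\subseteq[q_0/2,1-q_0/2]$. Also $r+a=p+\delta\Delta$ and $q+a\le1$. Hence the probabilities for equal meanings lie in $[p,1]$, and those for different meanings lie in $[0,q]$. The judge is admissible.

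### F.3 Inserting the Meanings

For $0\le j\le J$, let $P_j$ be the law of the following graph on $N$ answers. Pairs whose smaller meaning is at most $j$ follow the judge, and all other pairs are accepted with probability $r_{j+1}$. Then $P_0=G(N,r)$.

To compare $P_{j-1}$ with $P_j$, reveal the answers that have each of the meanings $1,\dots,j-1$. Verdicts involving these answers have the same law in both models. They are independent of the rest of the graph, because their probabilities do not depend on the unrevealed meanings. On the $n_j$ remaining answers, the two laws are exactly $Q$ and $P$ of Lemma 4, with parameters $(n_j,\pi_j,r_j,a)$ and $g_j:=a^2/(r_j(1-r_j))$.

The count $n_j$ is binomial with mean $N\vartheta^{(k)}_j/\pi_j\le u_j$, where
$$
u_j:=\frac{\kappa\log k}{\gamma\pi_j}\ge c\kappa h .
$$
By Chernoff's bound, $n_j\le(1+\delta)u_j$ except with probability $e^{-c\delta^2\kappa h/3}$. On this event,
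$$
g_jn_j\pi_j\le(1+\delta)\,\kappa\,\frac{g_j}\gamma\,\frac{\log k}{\log h}\,\log\frac1{\pi_j},
$$
and $\log k/\log h\to1$.

In case (a), $g_j/\gamma\le C$, so Lemma 4(a) applies if $\kappa_0$ is small enough. In case (b), $g_j/\gamma=(1+2\delta)^2(1+O(\Delta))$. So Lemma 4(b) applies, with some $\varepsilon=\varepsilon(\kappa,q_0)$, if $\Delta_0$ is small enough. In both cases,
$$
\mathrm{TV}(P_0,P_J)\le J\big(h^{-5/4}+e^{-c\delta^2\kappa h/3}\big)\to0 .
$$

It remains to insert the last two meanings. The expected number of answers that have them is at most $Nk^{-10}$.

- If $a\le r_{J+1}$, Lemma 3 with $x_i=\pm1$ bounds the cost in total variation by $C(\gamma Nk^{-10})^{1/2}\to0$.
- If $a>r_{J+1}$, then $\Delta\gtrsim1$, so $N\lesssim k\log k$. With probability tending to one, no answer has either meaning.

This proves the second claim. ∎
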